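\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{H\"older and Lipschitz moduli of the argmin mapping in convex quadratic optimization under perturbations of all data}
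\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C\'anovas, Fukushima and Parra characterized the Aubin property of the argmin mapping of a convex quadratic program, and computed its modulus, when the Hessian and the constraint matrix are fixed. We let both matrices vary and determine the Aubin modulus of every order $q\in\,]0,1]$ from the nominal data. The perturbations may affect the whole constraint matrix or any submatrix, and equations and unperturbed constraints are allowed. We show that the best order, if there is any, is either $1/2$ or $1$. The central result is an exact point-based formula for the modulus of order $1/2$. Under full perturbations it involves only diameters of faces of the multiplier polytope and the curvature of the objective. We also obtain the exact constant in the square-root estimate for strongly stable minimizers of $C^2$ programs, and apply the results to the metric projection on a moving polyhedron.
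\end{abstract}

\section{Introduction}

The projection of a point on a polyhedron moves at a Lipschitz rate when the defining hyperplanes are translated. This may fail when they can also rotate, as an example of Robinson \cite{Rob82} shows. The question behind this work is what the rate is in that case, and with which constant. We study it for the problem
\[
P(\pi):\quad \text{minimize }\tfrac12x'Qx+c'x\quad\text{subject to }Ax\le b,
\]
where $\pi=(Q,A,c,b)$, the prime means transposition, and $A\in\R^{m\times n}$ has rows $a_i'$. The optimal set of $P(\pi)$ is denoted by $\cS(\pi)$.

Fix a nominal parameter $\bar\pi=(\bar Q,\bar A,\bar c,\bar b)$ and $\bar x\in\cS(\bar\pi)$. The admissible perturbations are described by a convex set $\cQ\ni\bar Q$ of symmetric positive semidefinite matrices and by linear subspaces $\cU\subset\cB\subset\R^m$ and $\cW\subset\R^n$. The parameter space $\Pi$ consists of all $\pi$ with
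\begin{equation}\label{Pi}
Q\in\cQ,\quad \rge(A-\bar A)\subset\cU,\quad \rge(A-\bar A)'\subset\cW,\quad c\in\R^n,\quad b-\bar b\in\cB,
\end{equation}
and $\cS:\Pi\rightrightarrows\R^n$ is the \emph{argmin mapping}. \emph{Canonical perturbations} correspond to $\cQ=\{\bar Q\}$, $\cU=\{0\}$, $\cB=\R^m$, and \emph{full perturbations} to $\cU=\cB=\R^m$, $\cW=\R^n$. Coordinate subspaces restrict the perturbations to a submatrix of $\bar A$ and allow some constraints, such as sign conditions, to stay fixed. A perturbed equation is written as two opposite inequalities whose perturbations are linked through $\cU$ and $\cB$.

Our starting point is the main theorem of C\'anovas, Fukushima and Parra \cite[Theorem 3]{CFP}, which extends a result for linear programs in \cite{CGP08}. For canonical perturbations, under the Slater condition and uniqueness of $\bar x$, it characterizes the Aubin property of $\cS$ by the nonsingularity of finitely many Karush--Kuhn--Tucker (KKT) matrices, and it expresses the Lipschitz modulus through their inverses. Camacho \cite{Cam26} relates this formula to calmness and Lipschitz upper semicontinuity, and points out that the Aubin property may be lost when the matrices vary.

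For varying matrices there is a classical qualitative theory. Assume the Mangasarian--Fromovitz constraint qualification (MFCQ) and the strong second-order condition at every multiplier. Then the solution is locally unique and continuous (Kojima \cite{Koj80}), and H\"older continuous of order $1/2$ (Gfrerer \cite{Gfr87}; see also \cite{BS00,Dan73,MN14}). It is Lipschitz if a constant rank qualification is added (Ralph and Dempe \cite{RD95}). Klatte and Kummer \cite{KK05} study Lipschitz stability without linear independence, and show that for nonlinear programs it is not determined by derivatives of a fixed order at the nominal point. As far as we know, the exact H\"older modulus has not been computed before.

Theorem \ref{main} contains \cite[Theorem 3]{CFP} as a special case and gives the modulus of every order for every space (\ref{Pi}). Its main contribution is the formula for order $1/2$. For full perturbations and the usual maximum norm it reads
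\[
\lip_{1/2}\cS(\bar\pi,\bar x)=\Big((1+\|\bar x\|)\max_{D}\frac{\diam_1\Lambda_D}{\gamma_D}\Big)^{1/2}.
\]
Here $\Lambda_D$ is the set of nominal multipliers supported in the index set $D$, and $\gamma_D$ is the least value of $v'\bar Qv$ over unit vectors orthogonal to the rows in $D$. The second contribution is a gap: the Aubin property of any order above $1/2$ implies the ordinary one. The theorem also includes a criterion and a formula for order one. For that part we adapt arguments of \cite{CFP} and \cite{RD95}.

Section 2 introduces the KKT faces, which replace the index sets of \cite{CFP}. Section 3 deals with single-valuedness. Sections 4 and 5 establish the estimates of orders $1/2$ and $1$, and Section 6 gathers them into the main theorem. Section 7 treats nonlinear programs, and Section 8 returns to the metric projection.

\section{Preliminaries and first results}

Both $\R^n$ and $\Theta:=\spn(\Pi-\Pi)$ carry arbitrary norms. Orthogonality refers to the usual inner product, and $\ri$ denotes the relative interior. We agree that $\inf\emptyset=+\infty$ and $\rho/(+\infty)=0$ for $\rho\in\R$. For $\theta=(\theta_Q,\theta_A,\theta_c,\theta_b)\in\Theta$ we put
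\[
\beta(\theta):=\theta_b-\theta_A\bar x\in\cB .
\]

\subsection{On the H\"older behavior of the optimal set}

Let $0<q\le1$. We say that $\cS$ has the \emph{Aubin property of order $q$} at $(\bar\pi,\bar x)$ if, for some $\kappa\ge0$,
\[
d(x^2,\cS(\pi^1))\le\kappa\|\pi^1-\pi^2\|^q
\]
for all $\pi^1,\pi^2\in\Pi$ near $\bar\pi$ and all $x^2\in\cS(\pi^2)$ near $\bar x$. The infimum of such $\kappa$ is denoted by $\lip_q\cS(\bar\pi,\bar x)$. For $q=1$ these are the ordinary Aubin property and Lipschitz modulus. If the modulus of order $q$ is finite, those of smaller order vanish. If $\cS(\pi)=\{x(\pi)\}$ near $\bar\pi$ with $x(\cdot)$ continuous, then
\[
\lip_q\cS(\bar\pi,\bar x)=\limsup_{\pi^1,\pi^2\to\bar\pi,\ \pi^1\ne\pi^2}\frac{\|x(\pi^1)-x(\pi^2)\|}{\|\pi^1-\pi^2\|^q}.
\]

\subsection{KKT faces}

Let $\bar I:=\{i:\bar a_i'\bar x=\bar b_i\}$, and define
\begin{gather*}
Y:=\cU+\rge\bar A,\qquad Z:=\cB+\rge\bar A,\\
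C:=\{s\in Z:s_i\ge0,\ i\in\bar I\},\qquad C^+:=\{\lambda\in Z:\lambda's\ge0\text{ for all }s\in C\}.
\end{gather*}
For $\pi\in\Pi$ we have $\rge A\subset Y\subset Z$, and the change of slack
\[
s(\pi,x):=(b-Ax)-(\bar b-\bar A\bar x)
\]
belongs to $Z$. For $(\pi,x)$ near $(\bar\pi,\bar x)$ the constraints outside $\bar I$ hold strictly, so $x$ is feasible if and only if $s(\pi,x)\in C$. For such pairs, $x\in\cS(\pi)$ if and only if some $\lambda$ satisfies
\begin{equation}\label{kkt}
Qx+c+A'\lambda=0,\quad s(\pi,x)\in C,\quad\lambda\in C^+,\quad\lambda's(\pi,x)=0.
\end{equation}
Indeed, by the Farkas lemma, $C^+$ is the orthogonal projection on $Z$ of the cone of nonnegative vectors supported in $\bar I$. Projecting $\lambda$ on $Z$ changes neither $A'\lambda$ nor $\lambda's(\pi,x)$, so (\ref{kkt}) is equivalent to the usual KKT conditions. We call the solutions $\lambda$ of (\ref{kkt}) \emph{multipliers}. The nominal ones form the set
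\[
\Lambda:=\{\lambda\in C^+:\bar Q\bar x+\bar c+\bar A'\lambda=0\}.
\]

For a nonempty face $F$ of $C$, put
\begin{align*}
F^\diamond&:=C^+\cap F^\perp,& N_F&:=Z\cap F^\perp,\\
V_F&:=\{v\in\R^n:\bar Av\in\spn F\},&\Delta_F&:=N_F\cap\ker\bar A'.
\end{align*}
Note that $V_F^\perp=\bar A'N_F$. We use three standard facts about polyhedral cones: there are finitely many faces; $\spn F^\diamond=N_F$; and, for $\lambda\in C^+$, the set $F=C\cap\lambda^\perp$ is a face with $\lambda\in\ri F^\diamond$.

\begin{definiti}
A face $F$ of $C$ is a \emph{KKT face} if $\Lambda\cap F^\diamond\ne\emptyset$. We write $\cK$ for the family of KKT faces, and $\cL:=\{F\in\cK:\Delta_F=\{0\}\}$.
\end{definiti}

The results involve a constraint qualification, a second-order condition and a rank condition:
\begin{itemize}
\item[(CQ)] $C^+\cap\ker\bar A'=\{0\}$;
\item[(SO)] $\ker\bar Q\cap V_F=\{0\}$ for all $F\in\cK$;
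\item[(R)] for each $F\in\cK$, $\ \cU\perp\Delta_F$ or $\cW\perp V_F$.
\end{itemize}

\begin{rem}\label{dict}\rm
Let $\cB=\R^m$. The faces of $C$ are then the sets $F_D=\{s\in C:s_i=0,\ i\in D\}$ with $D\subset\bar I$. If $\bar A_D$ is formed by the rows in $D$, then $V_{F_D}=\ker\bar A_D$, and $\Delta_{F_D}$ is the space of linear dependences among those rows. We have $F_D\in\cK$ exactly when
\[
\Lambda_D:=\{\lambda\in\Lambda:\lambda_i=0,\ i\notin D\}
\]
is nonempty, and we then call $D$ a \emph{KKT set}. Thus $\cL$ corresponds to the family $\cL_{\bar c,\bar b}(\bar x)$ of KKT sets with independent rows used in \cite{CFP}, and (CQ) is the Slater condition. Every KKT set contains one with independent rows. Hence (SO) says that $\left(\begin{smallmatrix}\bar Q&\bar A_D'\\ \bar A_D&0\end{smallmatrix}\right)$ is nonsingular for all $D\in\cL_{\bar c,\bar b}(\bar x)$; see \cite[Proposition 6]{CFP}.
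\end{rem}

We shall often build parameters with a prescribed solution. Since $Z=\cB+\rge\bar A$, we can fix a linear map $\xi:Z\to\R^n$ with $s+\bar A\xi(s)\in\cB$ for all $s\in Z$.

\begin{lem}\label{build}
Let $Q$ and $A$ be as in (\ref{Pi}), let $F$ be a face of $C$, and let $s\in F$, $\lambda\in F^\diamond$ and $x\in\R^n$ satisfy $s+\bar A(x-\bar x)\in\cB$. Then
\[
\pi=\pi[Q,A,x,s,\lambda]:=(Q,\ A,\ -Qx-A'\lambda,\ \bar b-\bar A\bar x+Ax+s)
\]
belongs to $\Pi$. If $(Q,A,x,s,\lambda)\to(\bar Q,\bar A,\bar x,0,\bar\lambda)$ with $\bar\lambda\in\Lambda$, then $\pi\to\bar\pi$ and eventually $x\in\cS(\pi)$.
\end{lem}

\begin{dem}
We have $b-\bar b=s+\bar A(x-\bar x)+(A-\bar A)x\in\cB$. Moreover $s(\pi,x)=s$, so (\ref{kkt}) holds. The convergence is clear.
\end{dem}

The next lemma will separate terms of different orders of magnitude while preserving their sign constraints.

\begin{lem}\label{split}
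Let $K$ be a polyhedral convex cone and $T$ a linear map. There is $M>0$ such that every $z\in K$ can be written as $z=z^0+z^1$ with $z^0,z^1\in K$, $Tz^0=0$ and $\|z^1\|\le M\|Tz\|$.
\end{lem}

\begin{dem}
Write $K=\Gamma\R^N_+$ and $z=\Gamma w$ with $w\ge0$. The polyhedron $\{\tilde w\ge0:T\Gamma\tilde w=Tz\}$ contains no line. Hence $w=w^0+w^1$, where $w^0$ is in its recession cone and $w^1$ is a convex combination of its basic solutions. Each basic solution is the image of $Tz$ under one of finitely many linear maps that depend only on $T\Gamma$. Take $z^j=\Gamma w^j$.
\end{dem}

\section{Single-valuedness of the argmin mapping}

The results of this section are of the type obtained in \cite{Koj80}. We prove them in the form required by (\ref{Pi}).

\begin{prop}\label{nec}
If (CQ) or (SO) fails, then $\cS$ is not single-valued in any neighborhood of $\bar\pi$, and it has the Aubin property of no order at $(\bar\pi,\bar x)$.
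\end{prop}

\begin{dem}
Either property implies that $\bar Ax\le\bar b+y$ is solvable for all small $y\in\cB$. A solution satisfies $y-\bar A(x-\bar x)\in C$, and therefore $Z=C+\rge\bar A$. An element of $C^+\cap\ker\bar A'$ is then nonnegative on all of $Z$, so it is zero. Thus (CQ) is necessary.

Now let $F\in\cK$, $\lambda\in\Lambda\cap F^\diamond$ and $0\ne v\in\ker\bar Q\cap V_F$. Write $\bar Av=\sigma^2-\sigma^1$ with $\sigma^1,\sigma^2\in F$. For $t>0$ put $x^1=\bar x+t\xi(\sigma^1)$ and $x^2=x^1-tv$. The parameter $\pi_t=\pi[\bar Q,\bar A,x^k,t\sigma^k,\lambda]$ is the same for $k=1,2$. By Lemma \ref{build}, $\pi_t\to\bar\pi$ as $t\downarrow0$, and $x^1,x^2\in\cS(\pi_t)$ for small $t$. So single-valuedness fails.

Fix such a $t$ and add $\varepsilon v$, with $\varepsilon>0$, to the vector $c$ of $\pi_t$. Comparison with $x^2$ shows that all solutions of the new problem lie in the half-space $\{z:v'z\le v'x^2\}$. This half-space does not depend on $\varepsilon$ and does not contain $x^1$. Letting $\varepsilon\downarrow0$ rules out the Aubin property of any order.
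\end{dem}

\begin{prop}\label{cont}
Assume (CQ) and (SO). Then, for $\pi$ near $\bar\pi$:

$(i)$ $\cS(\pi)=\{x(\pi)\}$, where $x(\cdot)$ is continuous;

$(ii)$ the multipliers $\lambda$ at $(\pi,x(\pi))$ are uniformly bounded and satisfy $C\cap\lambda^\perp\in\cK$, and their cluster points as $\pi\to\bar\pi$ belong to $\Lambda$.
\end{prop}

\begin{dem}
Consider solutions of (\ref{kkt}) with $(\pi,x)\to(\bar\pi,\bar x)$. If $\|\lambda\|\to\infty$, a cluster point of $\lambda/\|\lambda\|$ violates (CQ). So the multipliers are bounded, and their cluster points lie in $\Lambda$. If $C\cap\lambda^\perp=F$ along a subsequence, the corresponding cluster points lie in $F^\diamond$, whence $F\in\cK$. This gives $(ii)$ once $(i)$ is proved.

Suppose that, along a sequence $\pi\to\bar\pi$, there are distinct $x^1,x^2\in\cS(\pi)$ tending to $\bar x$. Let $\lambda^k$ be associated multipliers, $s^k=s(\pi,x^k)$ and $u=x^1-x^2$. We may assume that $F=C\cap(\lambda^1)^\perp\in\cK$ is constant. Since $Au=s^2-s^1$,
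\[
0\le u'Qu=(\lambda^2-\lambda^1)'Au=-(\lambda^2)'s^1-(\lambda^1)'s^2\le0 .
\]
Hence $Qu=0$ and $s^1,s^2\in F$. A cluster point of $u/\|u\|$ then lies in $\ker\bar Q\cap V_F$, against (SO). As $\cS(\pi)$ is convex, there is an open neighborhood $X$ of $\bar x$ such that, for $\pi$ near $\bar\pi$, $\cS(\pi)$ is a singleton whenever it meets $X$. In particular $\cS(\bar\pi)=\{\bar x\}$.

We turn to existence. Let $\mathbb B$ be the closed Euclidean unit ball of $\R^n$. By (CQ) there is $\varepsilon>0$ with $\|A'\lambda\|_2\ge\varepsilon\|\lambda\|_2$ for all $\lambda\in C^+$ and all $A$ near $\bar A$. By separation in $Z$, the closed convex set $C+A\mathbb B$ contains every $s\in Z$ with $\|s\|_2\le\varepsilon$. Hence $s(\pi,\bar x)-Aw\in C$ for some $w$ with $\|w\|_2\le\|s(\pi,\bar x)\|_2/\varepsilon$. Thus $P(\pi)$ has feasible points $\bar x+w$ tending to $\bar x$ as $\pi\to\bar\pi$.

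Let $x(\pi)$ minimize the objective of $P(\pi)$ over its feasible points in $\bar x+\mathbb B$. Comparison with $\bar x+w$ shows that the cluster points of $x(\pi)$ as $\pi\to\bar\pi$ solve $P(\bar\pi)$. So $x(\pi)\to\bar x$. For $\pi$ near $\bar\pi$, the point $x(\pi)$ is then a local, hence global, minimizer lying in $X$, and $\cS(\pi)=\{x(\pi)\}$. Finally, $x(\cdot)$ and the multipliers are bounded near $\bar\pi$, and (\ref{kkt}) is preserved under limits. This gives continuity.
\end{dem}

\section{Square-root estimates for pairs of KKT faces}

In this section (CQ) and (SO) are assumed. Two nearby solutions may correspond to different faces, so we work with differences of faces, a device familiar from \cite{DR96}. Given $F_1,F_2\in\cK$, consider the polyhedral cones
\[
G:=F_2-F_1,\qquad H:=F_2^\diamond-F_1^\diamond,
\]
and the quantities
\begin{align}
\rho(F_1,F_2)&:=\sup\big\{(\lambda^2-\lambda^1)'y:\ \lambda^k\in\Lambda\cap F_k^\diamond,\ \|\theta\|\le1,\ y\in Y\cap(\beta(\theta)+G)\big\},\label{rho}\\
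\gamma(F_1,F_2)&:=\inf\big\{p'v:\ \|v\|=1,\ \bar Av\in G,\ p\in\cW\cap(\bar Qv-\bar A'H)\big\}.\label{gamma}
\end{align}
The first measures a jump of the multipliers and the second a curvature. Both depend only on the nominal data. Put
\[
h:=\max_{F_1,F_2\in\cK}\frac{\rho(F_1,F_2)}{\gamma(F_1,F_2)}.
\]

\begin{lem}\label{sign}
Let $F_1,F_2\in\cK$ and $\lambda^k\in\Lambda\cap F_k^\diamond$, $k=1,2$.

$(i)$ $\nu'y\le0$ for all $\nu\in H$ and $y\in G$. Consequently, the elements in (\ref{rho}) and (\ref{gamma}) satisfy $(\lambda^2-\lambda^1)'y\le(\lambda^2-\lambda^1)'\beta(\theta)$ and $p'v\ge v'\bar Qv$.

$(ii)$ If $\bar Av=\sigma^2-\sigma^1$ with $\sigma^k\in F_k$, then $\sigma^1$ and $\sigma^2$ are orthogonal to both $\lambda^1$ and $\lambda^2$.

$(iii)$ $0\le\rho(F_1,F_2)<+\infty$ and $\gamma(F_1,F_2)>0$. In particular, $h$ is finite.
\end{lem}

\begin{dem}
For $\nu^k\in F_k^\diamond$ and $\sigma^k\in F_k$,
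\[
(\nu^2-\nu^1)'(\sigma^2-\sigma^1)=-(\nu^2)'\sigma^1-(\nu^1)'\sigma^2,
\]
and both terms on the right are nonpositive. This gives $(i)$. Taking $\nu^k=\lambda^k$ gives $(ii)$, because $\bar A'(\lambda^2-\lambda^1)=0$.

The choice $\theta=0$, $y=0$ shows $\rho\ge0$. Part $(i)$ and the boundedness of $\Lambda$ show $\rho<+\infty$. By $(ii)$, every $v$ in (\ref{gamma}) lies in $V_F$ for the KKT face $F=C\cap(\lambda^1)^\perp$. Since $\bar Q$ is positive definite on $V_F$, part $(i)$ yields $\gamma>0$.
\end{dem}

\begin{prop}\label{upper}
Let $\pi^1_r,\pi^2_r\to\bar\pi$ and $\delta_r\to0$ with $\delta_r>0$. Suppose that $\theta_r:=(\pi^1_r-\pi^2_r)/\delta_r$ is bounded, and put
\[
\ell:=\limsup_{r\to\infty}\|x(\pi^1_r)-x(\pi^2_r)\|^2/\delta_r .
\]

$(i)$ If $\|\theta_r\|\le1$ for all $r$, then $\ell\le h$.

$(ii)$ If $\beta(\theta_r)\to0$, then $\ell=0$.
\end{prop}

\begin{dem}
Assume $0<\ell\le+\infty$. We pass to subsequences freely and mostly omit the index $r$. Let $x^k=x(\pi^k)$ and $s^k=s(\pi^k,x^k)$, let $\lambda^k$ be multipliers, and put
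\[
u=x^1-x^2,\qquad t=\|u\|,\qquad\mu=\lambda^2-\lambda^1 .
\]
By Proposition \ref{cont}, we may assume that $t^2/\delta\to\ell$, $u/t\to v$, $\theta_r\to\theta$, the faces $F_k=C\cap(\lambda^k)^\perp\in\cK$ are constant, and $\lambda^k\to\bar\lambda^k\in\Lambda\cap F_k^\diamond$. Then $t\to0$, $\delta=O(t^2)$, $s^2-s^1\in G$ and $\mu\in H$. Let $Q$ and $A$ be the matrices of $\pi^1$. Subtracting the two KKT systems gives
\begin{equation}\label{diff}
Au=\delta\beta_r+s^2-s^1,\qquad A'\mu=Qu+O(\delta),
\end{equation}
where $\beta_r=(\theta_r)_b-(\theta_r)_Ax^2\to\beta(\theta)$.

Apply Lemma \ref{split} to the cone $Y\times G$, the map $(y,g)\mapsto y-g$ and the point $(Au,s^2-s^1)$, whose image is $\delta\beta_r$. We obtain
\[
Au=y^0+\delta y,\qquad y^0\in G,\qquad y\in Y\cap(\beta_r+G),
\]
with $y$ bounded. We may assume $y\to\bar y\in Y\cap(\beta(\theta)+G)$. Since $\delta/t\to0$, we have $y^0/t\to\bar Av$, so $\bar Av\in G$.

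Apply the lemma again, to the cone $\cW\times H$, the map $(p,\nu)\mapsto p+\bar A'\nu$ and the point $((A-\bar A)'\mu,\mu)$, whose image is $A'\mu=O(t)$. We obtain bounded $(p,\nu)\in\cW\times H$ with
\[
\mu-t\nu\in H,\qquad p+\bar A'\nu=A'\mu/t .
\]
We may assume $(p,\nu)\to(\bar p,\bar\nu)\in\cW\times H$. By (\ref{diff}), $\bar p=\bar Qv-\bar A'\bar\nu$. Thus $(v,\bar p)$ is admissible in (\ref{gamma}).

Lemma \ref{sign}$(i)$ gives $(\mu-t\nu)'y^0\le0$. Therefore
\[
u'Qu+O(\delta t)=\mu'Au\le\delta\mu'y+t\nu'y^0 .
\]
Divide by $t^2$ and take limits. With $\bar\mu=\bar\lambda^2-\bar\lambda^1$ we get
\[
0<\gamma(F_1,F_2)\le\bar p'v=v'\bar Qv-\bar\nu'\bar Av\le\bar\mu'\bar y/\ell .
\]
Hence $\ell$ is finite and $0<\ell\,\gamma(F_1,F_2)\le\bar\mu'\bar y\le\bar\mu'\beta(\theta)$. In case $(i)$ we have $\bar\mu'\bar y\le\rho(F_1,F_2)$, so $\ell\le h$. In case $(ii)$ we have $\beta(\theta)=0$, a contradiction.
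\end{dem}

The bound is exact. To see it, we perturb $\bar A$ by a rank-one matrix of size $O(t)$, chosen so that a further perturbation of size $O(t^2)$ moves the solution by about $t$.

\begin{prop}\label{half}
One has $\lip_{1/2}\cS(\bar\pi,\bar x)=\sqrt h$.
\end{prop}

\begin{dem}
Proposition \ref{upper}$(i)$ with $\delta_r=\|\pi_r^1-\pi_r^2\|$ gives `$\le$'. For the converse we may assume $h>0$. Take $F_1,F_2\in\cK$, elements $\lambda^1,\lambda^2,\theta,y$ admissible in (\ref{rho}), and $v,p$ admissible in (\ref{gamma}). Put $\mu=\lambda^2-\lambda^1$, $\alpha=\mu'y$ and $\omega=p'v>0$, and suppose $\alpha>0$. It suffices to show that the modulus is at least $\sqrt{\alpha/\omega}$.

Write
\begin{gather*}
y=\bar Aw+\eta=\beta(\theta)+\tau^2-\tau^1,\\
\bar Av=\sigma^2-\sigma^1,\qquad p=\bar Qv-\bar A'(\nu^2-\nu^1),
\end{gather*}
with $\eta\in\cU$, $\sigma^k,\tau^k\in F_k$ and $\nu^k\in F_k^\diamond$. Since $\bar A'\mu=0$, we have $\mu'\eta=\alpha$. For small $t>0$ define
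\begin{gather*}
\delta=t^2\omega/\alpha,\qquad A=\bar A+(t/\alpha)\,\eta p',\qquad u=tv+\delta w,\\
s^k=t\sigma^k+\delta\tau^k,\qquad x^1=\bar x+\xi(s^1),\qquad x^2=x^1-u .
\end{gather*}
The matrix $A$ is admissible, because $\eta\in\cU$ and $p\in\cW$. Moreover,
\begin{equation}\label{slack}
s^1-s^2+\bar Au=\delta(\beta(\theta)-\eta)\in\cB ,
\end{equation}
so $s^k+\bar A(x^k-\bar x)\in\cB$ for $k=1,2$. By Lemma \ref{build}, the parameters
\[
\pi^k=\pi[\bar Q,A,x^k,s^k,\lambda^k+t\nu^k]
\]
tend to $\bar\pi$ as $t\downarrow0$, and $x(\pi^k)=x^k$ for small $t$. Using $A'\mu=tp$ and (\ref{slack}), we find
\begin{align*}
c^1-c^2&=-\bar Qu+tp+tA'(\nu^2-\nu^1)=O(\delta),\\
b^1-b^2&=\delta(\beta(\theta)-\eta)+(t/\alpha)(p'u)\eta=\delta\beta(\theta)+o(\delta).
\end{align*}
Thus $\pi^1-\pi^2=O(\delta)$ and $\beta(\pi^1-\pi^2)=\delta\beta(\theta)+o(\delta)$.

We now correct the parameters so that their difference is exactly $\delta\theta$. By convexity, $\theta_Q=R^1-R^2$ with $R^1,R^2\in\R_+(\cQ-\bar Q)$. Set
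\[
\tilde\pi^1=\pi^1+\delta(R^1,0,0,0),\qquad\tilde\pi^2=\tilde\pi^1-\delta\theta .
\]
The Hessian of $\tilde\pi^k$ is $\bar Q+\delta R^k$, so $\tilde\pi^k\in\Pi$ for small $t$. Also $\tilde\pi^k-\pi^k=O(\delta)$ and $\beta(\tilde\pi^k-\pi^k)=o(\delta)$. Proposition \ref{upper}$(ii)$ gives $x(\tilde\pi^k)=x^k+o(t)$. Consequently
\[
\|x(\tilde\pi^1)-x(\tilde\pi^2)\|=t+o(t),\qquad\|\tilde\pi^1-\tilde\pi^2\|\le t^2\omega/\alpha ,
\]
which proves the claim.
\end{dem}

\section{Lipschitz estimates and the rank condition}

We first apply the formula of Section 4 at parameters close to $\bar\pi$. It excludes all orders above $1/2$ when (R) fails.

\begin{prop}\label{gap}
If $\cS$ has the Aubin property of some order $q>1/2$ at $(\bar\pi,\bar x)$, then (R) holds.
\end{prop}

\begin{dem}
Conditions (CQ) and (SO) hold by Proposition \ref{nec}. Suppose that (R) fails at $F\in\cK$. Choose $\mu\in\Delta_F$ and $\eta\in\cU$ with $\mu'\eta>0$ and $\|(0,0,0,\eta)\|\le1$. Choose also $p\in\cW\setminus V_F^\perp$. As $\bar Q$ is positive definite on $V_F$, there is $v\in V_F$ with $\bar Qv-p\in V_F^\perp=\bar A'N_F$, and necessarily $v\neq0$. For $F_1=F_2=F$ we have $G=\spn F$ and $H=N_F$. Hence $(v,p)/\|v\|$ is admissible in (\ref{gamma}), and $\gamma(F,F)<+\infty$.

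Take $\bar\lambda\in\Lambda\cap F^\diamond$, $\nu\in\ri F^\diamond$ and a small $\varepsilon>0$. Put $\tilde\lambda=\bar\lambda+\varepsilon\nu$ and $\tilde\pi=(\bar Q,\bar A,\bar c-\varepsilon\bar A'\nu,\bar b)$. Then $\bar x\in\cS(\tilde\pi)$ with multiplier $\tilde\lambda$, and the Aubin property of order $q$ persists at $(\tilde\pi,\bar x)$. So (CQ) and (SO) hold there, and $\lip_{1/2}\cS(\tilde\pi,\bar x)=0$.

Regard $\tilde\pi$ as the nominal parameter. This does not alter $\Pi$, $C$ or $\gamma(F,F)$. Since $\tilde\lambda\in\ri F^\diamond$, both $\tilde\lambda$ and $\tilde\lambda+\varepsilon'\mu$ are multipliers in $F^\diamond$ for small $\varepsilon'>0$. With $\theta=(0,0,0,\eta)$ and $y=\eta$, the new value of $\rho(F,F)$ is at least $\varepsilon'\mu'\eta>0$. This contradicts Proposition \ref{half}.
\end{dem}

For the rest of the section assume (CQ) and (SO). For a face $F$, let $P_F$ be a (possibly empty) matrix whose rows form a basis of $N_F$. Then $\ker P_F\bar A=V_F$, and $P_F\bar A$ has full row rank if and only if $\Delta_F=\{0\}$. For $F\in\cL$, the matrix
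\[
M_F:=\begin{pmatrix}\bar Q&\bar A'P_F'\\P_F\bar A&0\end{pmatrix}
\]
is nonsingular. Indeed, if $(u,\zeta)$ is in its kernel, then $u\in V_F$ and $u'\bar Qu=0$, so $u=0$ and then $\zeta=0$. It follows that the linear system
\begin{equation}\label{face}
Qx+c+A'\lambda=0,\qquad s(\pi,x)\in\spn F,\qquad\lambda\in N_F
\end{equation}
has a unique solution $(x_F(\pi),\lambda_F(\pi))$, which is smooth in $\pi\in\bar\pi+\Theta$ near $\bar\pi$. We have $x_F(\bar\pi)=\bar x$, and $\lambda^F:=\lambda_F(\bar\pi)$ is the only element of $\Lambda\cap F^\diamond$. Differentiating (\ref{face}) shows that the derivative of $x_F$ at $\bar\pi$ is the map $T_F:\Theta\to\R^n$,
\[
T_F\theta:=\begin{pmatrix}I_n&0\end{pmatrix}M_F^{-1}
\begin{pmatrix}-\theta_c-\theta_Q\bar x-\theta_A'\lambda^F\\P_F\beta(\theta)\end{pmatrix}.
\]

The next proof selects extreme multipliers as in \cite{RD95}. Its lower estimate follows the passage to strictly complementary parameters in \cite{CFP}.

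\begin{prop}\label{one}
Under (CQ), (SO) and (R), $\ \lip_1\cS(\bar\pi,\bar x)=\max_{F\in\cL}\|T_F\|$.
\end{prop}

\begin{dem}
Let $\pi$ be near $\bar\pi$, and let $\lambda$ be an extreme point of the compact convex set of multipliers at $(\pi,x(\pi))$. Then $F=C\cap\lambda^\perp\in\cK$, $s(\pi,x(\pi))\in F$ and $\lambda\in\ri F^\diamond$. For $\mu\in N_F\cap\ker A'$ and small $\varepsilon>0$, the vectors $\lambda\pm\varepsilon\mu$ are also multipliers. Hence $N_F\cap\ker A'=\{0\}$, that is, $P_FA$ has full row rank.

If $\cU\perp\Delta_F$, then $\Delta_F\subset N_F\cap\ker A'=\{0\}$. If $\cW\perp V_F$, then $\ker P_F\bar A\subset\ker P_FA$, so $P_F\bar A$ has full row rank too. In both cases $F\in\cL$, and $x(\pi)=x_F(\pi)$ by (\ref{face}).

Let $\kappa>\max_{F\in\cL}\|T_F\|$. On a small convex neighborhood of $\bar\pi$ in $\Pi$, all the $x_F$ with $F\in\cL$ are $\kappa$-Lipschitz, and $x(\cdot)$ is a continuous selection of them. Near any $\pi^0$ in this neighborhood, only the $x_F$ with $x_F(\pi^0)=x(\pi^0)$ can be selected. So $\|x(\pi)-x(\pi^0)\|\le\kappa\|\pi-\pi^0\|$ for $\pi$ near $\pi^0$. On a segment $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$, the largest $\tau\in[0,1]$ with $\|x(\pi_\tau)-x(\pi_0)\|\le\kappa\|\pi_\tau-\pi_0\|$ must therefore be $1$. This proves `$\le$'.

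Conversely, let $F\in\cL$, $\sigma\in\ri F$ and $\nu\in\ri F^\diamond$. Take $Q_t\in\ri\cQ$ with $Q_t\to\bar Q$ as $t\downarrow0$. The parameters
\[
\pi_t=\pi[Q_t,\bar A,\bar x+t\xi(\sigma),t\sigma,\lambda^F+t\nu]
\]
lie in $\ri\Pi$ and tend to $\bar\pi$. At $\pi=\pi_t$, the solution of (\ref{face}) satisfies $s(\pi,x_F(\pi))\in\ri F$ and $\lambda_F(\pi)\in\ri F^\diamond$. These inclusions persist for $\pi$ near $\pi_t$, so $x(\cdot)=x_F(\cdot)$ there. Hence $\lip_1\cS(\bar\pi,\bar x)\ge\lim_{t\downarrow0}\|Dx_F(\pi_t)\|=\|T_F\|$.
\end{dem}

\section{H\"older and Lipschitz moduli of the argmin mapping}

In the main theorem, neither a constraint qualification nor uniqueness of the nominal solution is assumed.

\begin{theo}\label{main}
Let $\Pi$ be given by (\ref{Pi}) and let $\bar x\in\cS(\bar\pi)$.

\smallskip
\noindent{\rm(a)} The following conditions are equivalent:

$(i)$ $\cS$ has the Aubin property of some order $q\in\,]0,1]$ at $(\bar\pi,\bar x)$;

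$(ii)$ $\cS$ has the Aubin property of order $1/2$ at $(\bar\pi,\bar x)$;

$(iii)$ $\cS$ is single-valued near $\bar\pi$;

$(iv)$ (CQ) and (SO) hold.

\noindent In that case, with $\rho$ and $\gamma$ given by (\ref{rho}) and (\ref{gamma}),
\begin{equation}\label{mainhalf}
\lip_{1/2}\cS(\bar\pi,\bar x)=\max_{F_1,F_2\in\cK}\sqrt{\frac{\rho(F_1,F_2)}{\gamma(F_1,F_2)}} .
\end{equation}

\noindent{\rm(b)} The following conditions are equivalent:

$(v)$ $\cS$ has the Aubin property of some order $q\in\,]1/2,1]$ at $(\bar\pi,\bar x)$;

$(vi)$ $\cS$ has the Aubin property at $(\bar\pi,\bar x)$;

$(vii)$ (CQ), (SO) and (R) hold.

\noindent In that case,
\begin{equation}\label{mainone}
\lip_1\cS(\bar\pi,\bar x)=\max_{F\in\cL}\|T_F\| .
\end{equation}

\noindent{\rm(c)} For $q<1/2$, the modulus of order $q$ is $0$ under $(iv)$ and $+\infty$ otherwise. For $1/2<q<1$, it is $0$ under $(vii)$ and $+\infty$ otherwise.
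\end{theo}

\begin{dem}
By Proposition \ref{nec}, each of $(i)$ and $(iii)$ implies $(iv)$. By Propositions \ref{cont} and \ref{half} and Lemma \ref{sign}$(iii)$, condition $(iv)$ implies $(ii)$, $(iii)$ and (\ref{mainhalf}). Propositions \ref{nec} and \ref{gap} give $(v)\Rightarrow(vii)$. Proposition \ref{one} gives $(vii)\Rightarrow(vi)$ and (\ref{mainone}). The implications $(ii)\Rightarrow(i)$ and $(vi)\Rightarrow(v)$ are trivial, and (c) follows from (a) and (b).
\end{dem}

\begin{rem}\rm
Condition (R) is automatic when $\cU=\{0\}$. By Remark \ref{dict}, for canonical perturbations the equivalence $(vi)\Leftrightarrow(vii)$ and formula (\ref{mainone}) reduce to \cite[Theorem 3]{CFP}. If $\bar Q=0$, then (SO) forces $V_F=\{0\}$ for all $F\in\cK$, and (R) follows. So the square-root behavior does not occur at linear programs.
\end{rem}

Formula (\ref{mainhalf}) simplifies under full perturbations. From now on $\Theta$ carries the norm
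\[
\|\theta\|=\max\Big\{\|\theta_Q\|,\ \max_i\|\theta_{A,i}\|_*,\ \|\theta_c\|_*,\ \|\theta_b\|_\infty\Big\},
\]
where $\theta_{A,i}'$ is the $i$-th row of $\theta_A$, $\|\cdot\|_*$ is the dual norm, and any norm is used for $\theta_Q$. For a KKT set $D$ put
\[
\diam_1\Lambda_D:=\max_{\lambda^1,\lambda^2\in\Lambda_D}\|\lambda^1-\lambda^2\|_1,\qquad
\gamma_D:=\inf\{v'\bar Qv:\bar A_Dv=0,\ \|v\|=1\}.
\]

\begin{cor}\label{full}
Consider full perturbations, and assume (CQ) and (SO). Then
\[
\lip_{1/2}\cS(\bar\pi,\bar x)=\Big((1+\|\bar x\|)\max_{D\ \mathrm{KKT\ set}}\frac{\diam_1\Lambda_D}{\gamma_D}\Big)^{1/2}.
\]
Moreover, $\cS$ has the Aubin property of some order above $1/2$ at $(\bar\pi,\bar x)$ if and only if $\rank\bar A_D=\min\{|D|,n\}$ for every KKT set $D$.
\end{cor}

\begin{dem}
Here $Y=\R^m$, and $\beta$ maps the unit ball of $\Theta$ onto the $\|\cdot\|_\infty$-ball of radius $1+\|\bar x\|$. For $F_1=F_2=F_D$, the choices $y=\beta(\theta)$ and $p=\bar Qv$ give $\rho\ge(1+\|\bar x\|)\diam_1\Lambda_D$ and $\gamma\le\gamma_D$. This proves `$\ge$'.

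Conversely, take admissible elements in (\ref{rho}) and (\ref{gamma}) for any pair of KKT faces. Let $D$ be the union of the supports of $\lambda^1$ and $\lambda^2$. Lemma \ref{sign}$(ii)$ gives $\bar A_Dv=0$. Then Lemma \ref{sign}$(i)$ gives $p'v\ge\gamma_D$ and $(\lambda^2-\lambda^1)'y\le(1+\|\bar x\|)\diam_1\Lambda_D$. This proves `$\le$'.

Finally, (R) says here that, for each KKT set $D$, the rows or the columns of $\bar A_D$ are linearly independent.
\end{dem}

The first example, essentially that of \cite{Rob82}, shows how the answer depends on which data are perturbed. Both examples use the Euclidean norm.

\begin{exa}\rm
In $\R^4$, minimize $\frac12x'x$ subject to
\[
x_3-x_2\ge1,\quad x_3+x_2\ge1,\quad x_3-x_1\ge1,\quad x_3+x_1\ge1 .
\]
With $e_j$ the unit vectors, $\bar x=e_3$ and $\Lambda=\{(\tau,\tau,\frac12-\tau,\frac12-\tau)':0\le\tau\le\frac12\}$. Any three rows of $\bar A$ are independent, and $\ker\bar A=\spn\{e_4\}$.

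$(i)$ Under full perturbations only $D=\{1,2,3,4\}$ contributes. We have $\diam_1\Lambda_D=2$ and $\gamma_D=1$, so $\lip_{1/2}\cS(\bar\pi,\bar x)=2$.

$(ii)$ Let $\cU=\cB=\cW=\spn\{e_4\}$. Among the constraint data, only the right-hand side and the coefficient of $x_4$ in the last constraint vary. Then $Y=Z=\R^4$, and $\beta$ maps the unit ball onto $[-1,1]e_4$. Lemma \ref{sign}$(i)$ gives $\rho\le1/2$ and $\gamma\ge1$ for all pairs of KKT faces. Both bounds are attained at $F_1=F_2=\{0\}$, with $y=v=p=e_4$. Hence $\lip_{1/2}\cS(\bar\pi,\bar x)=1/\sqrt2$.

$(iii)$ Let $\cU=\cB=\R^4$ and $\cW=e_4^\perp$, so that the last column of $\bar A$ is fixed. Then (R) holds, and $\cS$ has the Aubin property.
\end{exa}

\begin{exa}\rm
In $\R^2$, minimize $\frac12x'x+\bar c'x$ subject to $x_2\le0$, $x_1\le0$, $2x_1\le0$, under full perturbations. For $\bar c=(0,-1)'$ we have $\bar x=0$, and the KKT sets are those containing the index $1$. By Corollary \ref{full} and Theorem \ref{main}, the Aubin property holds, although the rank of the last two rows is not locally constant.

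For $\bar c=0$ we have $\Lambda=\{0\}$, so $\lip_{1/2}\cS(\bar\pi,\bar x)=0$. However, $\{2,3\}$ is now a KKT set of rank one, and every order above $1/2$ fails. Thus a zero modulus of order $1/2$ does not imply the Aubin property.
\end{exa}

\section{Extension to nonlinear programs}

The method also gives the exact constant in the square-root estimate of \cite{Gfr87}, without convexity. For $C^2$ data $\varphi=(f,g_1,\dots,g_m)$, consider the problem of minimizing $f(x)$ subject to $g_i(x)\le0$, $i=1,\dots,m$, with Lagrangian $L_\varphi(x,\lambda)=f(x)+\lambda'g(x)$. Let $\bar x$ be a KKT point for $\bar\varphi=(\bar f,\bar g)$. In this section $\Lambda$ is its multiplier set, and $B(\lambda):=\nabla_x^2L_{\bar\varphi}(\bar x,\lambda)$.

Assume that MFCQ holds at $\bar x$ and that, for each $\lambda\in\Lambda$, the matrix $B(\lambda)$ is positive definite on
\[
V(\lambda):=\{v:\nabla\bar g_i(\bar x)'v=0\text{ whenever }\lambda_i>0\}.
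\]
Given a closed ball $\Omega$ centered at $\bar x$, let $\|\varphi\|$ be the largest of the supremum norms on $\Omega$ of the components of $\varphi$ and of their first and second derivatives. By Kojima's theorem \cite[Theorem 7.2]{Koj80}, $\Omega$ can be chosen so that every $\varphi$ near $\bar\varphi$ has exactly one KKT point $x(\varphi)$ in $\Omega$, and $x(\varphi)\to\bar x$ as $\varphi\to\bar\varphi$.

\begin{theo}\label{nlp}
Under these assumptions,
\[
\limsup_{\varphi^1,\varphi^2\to\bar\varphi,\ \varphi^1\neq\varphi^2}\frac{\|x(\varphi^1)-x(\varphi^2)\|^2}{\|\varphi^1-\varphi^2\|}
=\sup\frac{\|\lambda^1-\lambda^2\|_1}{v'B\big(\frac{\lambda^1+\lambda^2}2\big)v}.
\]
The supremum is over $\lambda^1,\lambda^2\in\Lambda$ and unit vectors $v\in V(\lambda^1)\cap V(\lambda^2)$, and it is taken as $0$ if there are no such triples.
\end{theo}

\begin{dem}
Take sequences along which the quotient on the left tends to $\ell\in\,]0,+\infty]$. Put $\delta=\|\varphi^1-\varphi^2\|$, $x^k=x(\varphi^k)$, $u=x^1-x^2$ and $t=\|u\|$, so that $\delta=O(t^2)$. By MFCQ we may assume that associated multipliers $\lambda^k$ tend to $\bar\lambda^k\in\Lambda$. We may also assume $u/t\to v$.

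Let $\mu=\lambda^2-\lambda^1$ and $d=g^1(x^1)-g^1(x^2)$. Feasibility and complementarity give $d_i\le\delta$ if $\lambda_i^2>0$, and $d_i\ge-\delta$ if $\lambda^1_i>0$. Hence $\mu'd\le\delta\|\mu\|_1$. It also follows that $\nabla\bar g_i(\bar x)'v=\lim d_i/t$ is nonpositive on the support of $\bar\lambda^2$ and nonnegative on that of $\bar\lambda^1$. Since $\sum_i\bar\lambda^k_i\nabla\bar g_i(\bar x)'v$ is the same for $k=1,2$, we get $v\in V(\bar\lambda^1)\cap V(\bar\lambda^2)$.

For $L=L_{\varphi^1}$ we have $\nabla_xL(x^1,\lambda^1)=0$ and $\nabla_xL(x^2,\lambda^2)=O(\delta)$. By Taylor's formula,
\begin{align*}
\mu'd&=\big[L(x^2,\lambda^1)-L(x^1,\lambda^1)\big]+\big[L(x^1,\lambda^2)-L(x^2,\lambda^2)\big]\\
&=\tfrac12t^2\,v'\big(B(\bar\lambda^1)+B(\bar\lambda^2)\big)v+o(t^2).
\end{align*}
As $B$ is affine and $\mu'd\le\delta\|\mu\|_1$, this proves `$\le$'.

Conversely, take an admissible triple with $\mu=\lambda^2-\lambda^1\ne0$. Let $D$ be the union of the two supports, $B=B(\frac{\lambda^1+\lambda^2}2)$, $x^1=\bar x+tv/2$ and $x^2=\bar x-tv/2$. Define
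\begin{align*}
p_t&=\nabla_xL_{\bar\varphi}(x^1,\lambda^1)-\nabla_xL_{\bar\varphi}(x^2,\lambda^2)=tBv+o(t),\\
\tilde g_i(x)&=\bar g_i(x)+\operatorname{sign}(\mu_i)\,p_t'(x-\bar x)/\|\mu\|_1 .
\end{align*}
The vector $c_t=\nabla\bar f(x^k)+\sum_i\lambda_i^k\nabla\tilde g_i(x^k)$ is the same for $k=1,2$, and it tends to $0$ as $t\downarrow0$. Let $\varphi^k$ have objective $\bar f(x)-c_t'x$ and constraint functions
\[
g_i^k=\tilde g_i-\tilde g_i(x^k)\quad(i\in D),\qquad g_i^k=\bar g_i-\max\{0,\bar g_i(x^1),\bar g_i(x^2)\}\quad(i\notin D).
\]
Then $\varphi^k\to\bar\varphi$, and $x^k$ is a KKT point for $\varphi^k$ with multiplier $\lambda^k$. So $x(\varphi^k)=x^k$ for small $t$. For $i\in D$ we have $\bar g_i(x^1)-\bar g_i(x^2)=o(t^2)$, because the first-order terms vanish and the second-order terms cancel. Therefore
\[
\|\varphi^1-\varphi^2\|=\max_{i\in D}|\tilde g_i(x^1)-\tilde g_i(x^2)|=t^2\,v'Bv/\|\mu\|_1+o(t^2),
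\]
while $\|x^1-x^2\|=t$. This proves `$\ge$'.
\end{dem}

\section{Conclusions}

Theorem \ref{main} leaves three possibilities. If (CQ) or (SO) fails, $\cS$ has the Aubin property of no order. If both hold and (R) fails, the best order is $1/2$, with modulus (\ref{mainhalf}). If all three hold, $\cS$ is locally single-valued and Lipschitz, with modulus (\ref{mainone}). The second case cannot arise for the canonical perturbations of \cite{CFP}.

For the Euclidean projection $\mathcal P(z,A,b)$ of $z$ on $\{x:Ax\le b\}$, take $\cQ=\{I_n\}$, $c=-z$ and the Euclidean norm. Then (SO) is automatic, and $\gamma_D$ equals $1$ if $\rank\bar A_D<n$ and $+\infty$ otherwise. Under the Slater condition and full perturbations, Corollary \ref{full} gives, at $\bar x=\mathcal P(\bar z,\bar A,\bar b)$,
\[
\big(\lip_{1/2}\mathcal P\big)^2=(1+\|\bar x\|_2)\max\big\{\diam_1\Lambda_D:\ D\text{ a KKT set},\ \rank\bar A_D<n\big\},
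\]
where an empty maximum is $0$. The projection is Lipschitz around $(\bar z,\bar A,\bar b)$ exactly when $\bar A_D$ has full rank for every $D\subset\bar I$ with $\bar z-\bar x\in\operatorname{cone}\{\bar a_i:i\in D\}$. Otherwise it is not H\"older continuous there for any order above $1/2$.

The proofs use free perturbations of $c$ and the admissibility of the matrices $\eta p'$ with $\eta\in\cU$ and $p\in\cW$. Arbitrary patterns of perturbed entries of $\bar A$ are therefore not covered. Also, the formulae may involve exponentially many faces; see \cite{LLY26} for the hardness of a related computation with fixed matrices.

\end{document}
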